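# Beyond 1 − 1/e at Every Budget: Faster Pareto Optimization for Maximization of Monotone Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers monotone submodular maximization over a universe of size $n$, for all cardinality constraints $\kappa<P$ at once. Crawford's biased Pareto optimization algorithm reaches the ratio $(1-\epsilon)(1-1/e-\epsilon)$ in expectation for each such $\kappa$, using $O(n\ln(P)\ln(1/\epsilon))$ queries. We improve both the ratio and the number of queries. Our algorithm makes $O(n\ln P)$ queries on every run. For each $\kappa<P$ with $\kappa\le n/2$, its expected ratio is at least $1-(1-\kappa/n)^{n/\kappa}$, with no error term. This always exceeds $1-1/e$, and it equals $3/4$ at $\kappa=n/2$. For larger $\kappa$, the ratio is within $o(1)$ of the best possible with subexponentially many queries. A version for a single constraint needs $O(n\ln(1/\epsilon))$ queries. The main idea is to give each element its own random multiple of a falling threshold.

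## 1 Introduction

Let $U$ be a ground set of size $n$, and let $f:2^U\to\mathbb R_{\ge0}$. Write $\Delta f(X,u)=f(X\cup\{u\})-f(X)$ for the gain of $u$ at $X$. The function $f$ is *monotone* if all gains are nonnegative. It is *submodular* if $\Delta f(X,u)\ge\Delta f(X',u)$ whenever $X\subseteq X'$ and $u\notin X'$. Such functions model, for example, the spread of influence in a network [Kempe et al., 2003]. The basic optimization problem for them is the following.

**Problem 1 (Submodular Maximization, SM).** Given a monotone submodular $f$ with $f(\emptyset)=0$ and a budget $\kappa$, find a set attaining $\mathrm{OPT}_\kappa=\max_{|X|\le\kappa}f(X)$.

Algorithms access $f$ through a value oracle, and their cost is the number of queries. The standard greedy algorithm has ratio $1-(1-1/\kappa)^\kappa\ge1-1/e$ [Nemhauser et al., 1978]. Stochastic greedy has expected ratio $1-1/e-\epsilon$ with $O(n\ln(1/\epsilon))$ queries [Mirzasoleiman et al., 2015].

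Pareto optimization asks for a pool of sets that serves every budget $\kappa<P$. The analysis of Friedrich and Neumann [2014] shows that the evolutionary algorithm PO reaches $1-1/e$ for all these budgets in expected $O(nP^2)$ queries. Crawford [2021] obtained $(1-\epsilon)(1-1/e)$ in expectation for PO with $O(nP\ln(1/\epsilon))$ queries. The same paper introduced the nearly linear algorithm BPO and its single-budget version $\kappa$-BPO.

None of these guarantees improves on $1-1/e$ for large budgets. Yet a main motivation for BPO is the case $P=\Omega(n)$, where $1-1/e$ is not the limit of efficient algorithms [Filmus et al., 2025]. We show that the better ratios can be reached for all budgets together, with fewer queries than BPO uses.

### 1.1 Contributions

For $0<c\le1$, define

$$\rho(c)=\begin{cases}1-(1-c)^{1/c},&c\le 1/2,\\[1mm] 1-\dfrac{1-c}{1+2\sqrt{c(1-c)}},&c\ge1/2.\end{cases}$$

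This function is increasing and strictly larger than $1-1/e\approx0.632$. For instance, $\rho(0.1)>0.651$, $\rho(0.5)=0.75$ and $\rho(0.9)=0.9375$.

The main result is Theorem 2, on the algorithm Threshold Pareto Optimization (TPO). Theorem 3 treats its single-budget version $\kappa$-TPO. They strengthen Theorems 2 and 3 of Crawford [2021], as the table shows. Ratios are in expectation, and query bounds hold on every run.

| Algorithm | Budgets | Queries | Ratio, $\kappa\le n/2$ | Ratio, $\kappa>n/2$ |
|---|---|---|---|---|
| BPO | all $\kappa<P$ | $O(n\ln(P)\ln\frac1\epsilon)$ | $(1-\epsilon)(1-\frac1e-\epsilon)$ | the same |
| **TPO** | all $\kappa<P$ | $O(n\ln P)$ | $\rho(\kappa/n)$ | $\rho(\kappa/n)-\frac1{10\ln n}$ |
| $\kappa$-BPO | one | $O(n\ln\frac1\epsilon)$ | $(1-\epsilon)(1-\frac1e-\epsilon)$ | the same |
| **$\kappa$-TPO** | one | $O(n\ln\frac1\epsilon)$ | $\rho(\kappa/n)-\epsilon$ | $\rho(\kappa/n)-O(n^{-1/2})$ |

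Suppose that $c=\kappa/n$ is a rational constant, and that either $1/c$ is an integer or $c\ge1/2$. Then beating $\rho(c)$ by a constant requires exponentially many queries, even for one budget [Filmus et al., 2025, Theorem 1.4]. At these densities the ratio of TPO is asymptotically optimal.

TPO keeps its pool by the same dominance rule as BPO, but it replaces uniform mutation by structured changes. Running PO afterwards can only improve the pool. Our constants are large and have not been optimized, so the contribution is theoretical. Unlike Crawford, we do not treat weakly submodular functions.

### 1.2 Additional Related Work

Biased selection has since been applied to cost constraints [Zhu et al., 2024] and changing budgets [Liu and Qian, 2024]. Wigney and Neumann [2026] obtain $1-1/e$ for several budgets up to $P$ in expected time $O(nP(\ln n+P))$. For one budget, Kuhnle [2021] and Li et al. [2022] obtain $1-1/e-\epsilon$ deterministically with linearly many queries.

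Jiang et al. [2026] observe that stochastic greedy reaches $1-1/e$ in expectation for one budget with $O(n\ln(2\kappa))$ queries. They also prove that deterministic algorithms need $\Omega(n^{4/3})$ queries for this ratio. Randomization is therefore necessary in Theorem 2.

The curve $\rho$ comes from earlier work. Its first branch is the ratio of measured continuous greedy [Feldman et al., 2011], as made explicit by Filmus et al. [2025]. That algorithm estimates the multilinear extension by sampling, loses an $o(1)$ term, and rounds separately for each budget. The second branch is the hardness bound of Filmus et al. Our contribution is to reach this curve for all budgets with $O(n\ln P)$ queries in total, and to do so without loss on the first branch.

Several ingredients are borrowed:

- Falling thresholds are due to Badanidiyuru and Vondrák [2014], and lazy evaluation to Minoux [1978].
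- Our random multipliers are a discrete counterpart of measured continuous greedy. They resemble the perturbations used in online matching [Aggarwal et al., 2011] and the attenuated prices of Abdi et al. [2026].
- For $\kappa>n/2$ we use randomized double greedy [Buchbinder et al., 2015]. Buchbinder et al. [2014] gave a continuous version for cardinality constraints. We analyze it with the unequally weighted inequality found in Qi [2022] and Buchbinder and Feldman [2024]. Its size is controlled by a dual update of the kind used in online allocation [Agrawal and Devanur, 2015].

## 2 Algorithms and Theoretical Results

Section 2.1 analyzes the main subroutine, Random Threshold Sweep. Section 2.2 builds TPO from it, and Section 2.3 gives the single-budget version. All lemmas are proved in the appendix.

**Definitions and Notation.** We assume that $n\ge3$ and $f(U)>0$.

(i) $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

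(ii) The pool is denoted by $\mathcal S$. An *offered* set $X$ is inserted if $|X|<P$ and no member has both size at most $|X|$ and value at least $f(X)$. Members dominated by $X$ are then deleted.

(iii) For $\kappa<P$, let $\mathrm{gap}_\kappa=\mathrm{OPT}_\kappa-\max\{f(X):X\in\mathcal S,\ |X|\le\kappa\}$. Once a set $X$ with $|X|\le\kappa$ has been offered, $\mathrm{gap}_\kappa\le\mathrm{OPT}_\kappa-f(X)$ holds permanently.

(iv) A *scan of $X$ at threshold $\tau$* visits each element once and adds it if its current gain is at least $\tau$. By submodularity, all gains are below $\tau$ afterwards.

(v) For a fixed $\kappa\le n/2$, let $\phi(x)=\frac x\kappa\ln\frac{x}{n-\kappa}$. Then $e^{-\phi(n)}=1-\rho(\kappa/n)$ and $1<\phi(n)\le2\ln2$.

Two standard facts are used. First, $j$ greedy steps leave a gap of at most $(1-1/\kappa)^j\,\mathrm{OPT}_\kappa$ [Nemhauser et al., 1978]. Second, a uniformly random $j$-subset of $X$ has expected value at least $jf(X)/|X|$. In particular, $\mathrm{OPT}_\kappa/\kappa$ is nonincreasing.

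### 2.1 Random Threshold Sweep (RTS)

#### 2.1.1 Description of RTS

RTS extends a seed set $A$ by $R=2200$ independent *sweeps*. During a sweep, a price falls from $\tau$ to $e^{-7}\tau$ by factors of $e^{1/q}$. Element $u$ is accepted when its gain is at least $Y_u$ times the price, where $Y_u$ is drawn once per sweep.

> **Algorithm 1:** RTS$(A,\tau,q)$, for $\tau>0$ and an integer $1\le q\le n$
>
> Offer $A$. Then repeat the following sweep $R$ times.
>
> 1. Set $S\gets A$. For each $u\notin A$, set $b_u\gets\infty$ and draw $Y_u$ independently with $\Pr(Y_u>y)=1/y$ for $y\ge1$.
> 2. For each pass $r=0,1,\dots,7q$, set $\lambda\gets\tau e^{-r/q}$ and *test* each $u\notin S$ in a fixed order:
>    - If $b_u\ge Y_u\lambda$, query $f$ and set $b_u\gets\Delta f(S,u)$.
>    - If $b_u\ge Y_u\lambda$ still holds, add $u$ to $S$ and offer $S$.
>
> A sweep is cut off if it would exceed $n+56n(1+\log_2(7q))+28q\ln(28q^2)$ queries.

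Submodularity gives $b_u\ge\Delta f(S,u)$ at all times. Hence a test adds $u$ exactly when $\Delta f(S,u)/\lambda\ge Y_u$. The stored values $b_u$ only save queries.

#### 2.1.2 Analysis of RTS for SM

**Theorem 1.** *RTS$(A,\tau,q)$ makes $O(n\ln(2q))$ queries. Moreover, there is an absolute positive integer $C$ with the following property. Suppose that $\Delta f(A,u)\le4\tau$ for all $u$. Let $\kappa<P$ satisfy $96\le\kappa\le n/2$ and $|A|\le\kappa/2$, and suppose that $H=\mathrm{OPT}_\kappa-f(A)$ lies in $[\kappa\tau/16,\ \kappa\tau]$. Then, after the call,*

$$\mathbb E[\mathrm{gap}_\kappa]\le H\exp\left(-\phi(n-|A|)-\frac{\sqrt\kappa}{160n}+\frac Cq+\frac C{\kappa^2}\right).$$

**Overview of Proof of Theorem 1.** An element whose gain is $x$ times the price stays outside $S$ with probability at most $1/x$. So the missing optimal elements have expected total gain at most about $\kappa$ times the price, just as with a common threshold. An accepted element, however, earns $Y_u$ times the price. The $\kappa$ smallest of $n$ multipliers sum to about $\kappa\phi(n)$, which exceeds $\kappa$. This replaces $e^{-1}$ by $e^{-\phi(n)}$.

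Stopping at exactly $\kappa$ elements causes a second-order loss. Keeping the best of $R$ sweeps turns the fluctuation of the multipliers into the gain $\sqrt\kappa/(160n)$. The multipliers also make lazy evaluation efficient, because few elements can be close to their own thresholds at any moment.

*Proof.* The query bound follows from the cutoff and $q\le n$. The cutoff is rarely reached.

**Lemma 1.** *A sweep is cut off with probability at most $1/q$.*

Fix an optimal set $O$ with $|O|=\kappa$. Define

$$N=n-|A|,\qquad k=\kappa-|A|,\qquad p=\frac N{n-\kappa}\in(1,2],\qquad \Lambda=4e^7,$$

$$\eta=\frac{\sqrt\kappa}{160n},\qquad \theta=\phi(N)+\eta-4\Lambda^2\left(\frac1q+\frac1{\kappa^2}\right)<2 .$$

Consider one sweep without the cutoff. Say that pass $r$ occurs at time $r/q$, and let $\lambda(t)=\tau e^{-t}$. For the analysis, freeze the sweep as soon as $|S|=\kappa$. Let $t_1$ be the time of freezing, with $t_1=7$ if it never occurs. Let $B$ be the set of elements added up to that point.

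The price equals $H/\kappa$ at time $t_0=\ln(\kappa\tau/H)\in[0,3)$. Put

$$\omega=(t_1-t_0)_+,\qquad d=\frac{\mathrm{OPT}_\kappa-f(A\cup B)}H\in[0,1],\qquad h=d-e^{-\theta},\qquad \xi=e^\omega h .$$

Let $\mathcal G$ be the $\sigma$-field generated by the $Y_u$ with $u\notin A\cup O$, and let

$$\Gamma=\sum_{u\notin A\cup O}\Big(\mathbb E[(p-Y_u)_+]-(p-Y_u)_+\Big).$$

**Lemma 2.** $\mathbb E[\xi\mid\mathcal G]\le\eta-\Gamma/\kappa$.

**Lemma 3.** $\mathbb E[\Gamma_+]\ge2\eta\kappa$.

Since $\mathbb E[\Gamma]=0$, Lemma 2 gives $\mathbb E[\xi]\le\eta$. Jensen's inequality and the two lemmas give

$$\mathbb E[\xi_-]\ge\mathbb E[(\Gamma/\kappa-\eta)_+]\ge\eta .$$

Therefore $\mathbb E[\xi_+]=\mathbb E[\xi]+\mathbb E[\xi_-]\le2\,\mathbb E[\xi_-]$. Because $1\le e^\omega\le e^7$, it follows that

$$\mathbb E[h_+]\le2e^7\,\mathbb E[h_-]\le R\,\mathbb E[h_-].$$

**Lemma 4.** *Let $h_1,\dots,h_R$ be independent copies of a bounded random variable $h$ with $\mathbb E[h_+]\le R\,\mathbb E[h_-]$. Then $\mathbb E[\min_jh_j]\le0$.*

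Thus the smallest $d$ among $R$ uncut sweeps has expectation at most $e^{-\theta}$. With probability at most $R/q$ some sweep is cut off, and the gap is then still at most $H$. Hence

$$\mathbb E[\mathrm{gap}_\kappa]\le H(e^{-\theta}+R/q)\le H\exp(-\theta+e^2R/q).$$

The theorem follows with $C=\lceil4\Lambda^2+e^2R\rceil$. ∎

### 2.2 Threshold Pareto Optimization (TPO)

#### 2.2.1 Description of TPO

Let $\kappa_0=(1440C)^2$. TPO first runs a coarse threshold greedy algorithm. For each price level, this run determines a seed and a resolution $q$ for RTS.

> **Algorithm 2:** TPO$(f,P)$, for $2\le P\le n+1$
>
> 1. Set $\mathcal S\gets\{\emptyset\}$. If $n<\kappa_0^2$, offer every subset of $U$ and return $\mathcal S$.
> 2. Run $\kappa_0$ steps of the standard greedy algorithm, offering every prefix. Let $A_{\rm gr}$ be the prefix of size $4C$.
> 3. Set $v\gets\max_uf(\{u\})$, $I\gets\lfloor\log_2P\rfloor$ and $G_{-1}\gets\emptyset$. For $i=0,\dots,I+2$, obtain $G_i$ by a scan of $G_{i-1}$ at threshold $\tau_i=v2^{-i}$, and set $V_i\gets\min\{f(G_i),Pv\}$.
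> 4. For $i=0,1$, call RTS$(A_{\rm gr},\ \tau_i,\ \min\{n,P^2\})$.
> 5. For $i=2,\dots,I$, call RTS$(G_{i-2},\ \tau_i,\ \min\{n,\lceil8CV_{i+2}/V_{i-2}\rceil\})$.
> 6. For each $\kappa'<P$ of the form $\lceil n/2\rceil+j\lceil n/(40\ln n)\rceil$ with integer $j\ge0$, call PDG$(\kappa')$.
> 7. Return $\mathcal S$.

The subroutine Priced Double Greedy (PDG) serves the large budgets. Its price rises when it accepts elements ahead of schedule.

> **Algorithm 3:** PDG$(\kappa)$
>
> 1. Set $c\gets\kappa/n$, $X\gets\emptyset$ and $X'\gets U$. Order $U$ uniformly at random as $u_1,\dots,u_n$.
> 2. For $t=1,\dots,n$:
>    - Set $\lambda_t\gets\frac{f(U)}\kappa\min\{1,\ (|X|-c(t-1))_+/\sqrt n\}$.
>    - Set $a\gets\Delta f(X,u_t)-\lambda_t$ and $b\gets\lambda_t-\Delta f(X'\setminus\{u_t\},u_t)$.
>    - Set $\pi\gets1$ if $b\le0$, and $\pi\gets a_+/(a_++b)$ otherwise.
>    - With probability $\pi$, add $u_t$ to $X$. Otherwise remove $u_t$ from $X'$.
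> 3. Offer a uniformly random subset of $X$ of size $\min\{|X|,\kappa\}$.

#### 2.2.2 Analysis of TPO for SM

**Theorem 2.** *For every monotone submodular $f$ and every $2\le P\le n+1$, TPO makes $O(n\ln P)$ queries on every run. For every $1\le\kappa<P$, its pool satisfies*

$$\mathbb E\Big[\max_{X\in\mathcal S,\,|X|\le\kappa}f(X)\Big]\ge\begin{cases}\big(1-(1-\kappa/n)^{n/\kappa}\big)\,\mathrm{OPT}_\kappa,&\kappa\le n/2,\\[1mm]\big(\rho(\kappa/n)-\frac1{10\ln n}\big)\,\mathrm{OPT}_\kappa,&\kappa>n/2.\end{cases}$$

*Both ratios are strictly larger than $1-1/e$.*

**Overview of Proof of Theorem 2.** Budget $\kappa$ is served by the level whose price is close to $\mathrm{OPT}_\kappa/\kappa$. Using a resolution polynomial in $P$ at every level would cost $O(n\ln^2P)$ queries. However, a seed collected at higher prices is worth more than the part of the budget that it occupies. This surplus pays for the error $C/q$. A fine resolution is then needed only where the value of the coarse solution grows quickly, and the costs of the levels telescope.

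*Proof.* If $n<\kappa_0^2$, Step 1 solves every instance with a bounded number of queries. Assume from now on that $n\ge\kappa_0^2$.

*Number of queries.* Steps 2–4 cost $O(n\ln P)$. Since $v\le V_0\le\dots\le V_{I+2}\le Pv$,

$$\sum_{i=2}^I\ln\frac{V_{i+2}}{V_{i-2}}\le4\ln P .$$

By Theorem 1, Step 5 therefore costs $O(n\ln P)$. Step 6 makes $O(\ln n)$ calls with at most $2n+2$ queries each, and it makes none unless $P>n/2$.

*Budgets $\kappa<\kappa_0$.* Here $\kappa/n\le1/\kappa$, and $1-(1-c)^{1/c}$ increases with $c$. So Step 2 already gives the ratio $1-(1-1/\kappa)^\kappa\ge\rho(\kappa/n)$.

*Budgets $\kappa_0\le\kappa\le n/2$.* The next lemma quantifies the surplus $\delta$ of a seed.

**Lemma 5.** *Let $\kappa_0\le\kappa\le n/2$, $\kappa<P$ and $\tau/4\le\mathrm{OPT}_\kappa/\kappa\le\tau$. Suppose that all gains at $A$ are at most $4\tau$, and that one of the following holds.*

*(a) $A=A_{\rm gr}$. In this case put $\delta=C/\kappa^2$.*

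*(b) $A$ is nonempty and was built from $\emptyset$ by insertions of gain at least $4\tau$. In this case put $\delta=f(A)/(4\,\mathrm{OPT}_\kappa)$.*

*Then for every positive integer $q'$, after RTS$(A,\tau,\min\{n,q'\})$,*

$$\mathbb E[\mathrm{gap}_\kappa]\le\exp\big(-\phi(n)+(C/q'-\delta)_+\big)\,\mathrm{OPT}_\kappa .$$

Since $v\le\mathrm{OPT}_\kappa\le\kappa v$, some $i\in\{0,\dots,I\}$ satisfies $\tau_i/2<\mathrm{OPT}_\kappa/\kappa\le\tau_i$.

If $i\le1$, all gains are at most $v\le4\tau_i$. Case (a) applies to the call in Step 4, and $C/P^2\le\delta$.

If $i\ge2$, case (b) applies to $A=G_{i-2}$, because $\tau_{i-2}=4\tau_i$. All gains at $G_{i+2}$ are below $\tau_i/4$, so

$$\mathrm{OPT}_\kappa\le f(G_{i+2})+\kappa\tau_i/4\le f(G_{i+2})+\mathrm{OPT}_\kappa/2 .$$

Together with $\mathrm{OPT}_\kappa\le Pv$, this gives $\mathrm{OPT}_\kappa\le2V_{i+2}$. For $q'=\lceil8CV_{i+2}/V_{i-2}\rceil$ we obtain $C/q'\le V_{i-2}/(8V_{i+2})\le\delta$.

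In both cases $\mathbb E[\mathrm{gap}_\kappa]\le e^{-\phi(n)}\,\mathrm{OPT}_\kappa$, as required.

*Budgets $\kappa>n/2$.* These are handled by PDG.

**Lemma 6.** *For $n/2\le\kappa\le n$, PDG$(\kappa)$ offers a set of size at most $\kappa$ and expected value at least $(\rho(\kappa/n)-6/\sqrt n)\,\mathrm{OPT}_\kappa$. Moreover, $\rho$ is $1$-Lipschitz on $[1/2,1]$.*

Let $\kappa'\le\kappa$ be the largest budget used in Step 6, and put $z=(\kappa-\kappa')/n<1/(40\ln n)$. Then $\mathrm{OPT}_{\kappa'}\ge(1-2z)\,\mathrm{OPT}_\kappa$. By Lemma 6, the ratio for $\kappa$ is at least $\rho(\kappa/n)-3z-6/\sqrt n$. Since $n\ge\kappa_0^2$, we have $6/\sqrt n\le1/(40\ln n)$, which proves the bound.

Finally, $\rho(\kappa/n)-1/(10\ln n)\ge3/4-1/10>1-1/e$. ∎

### 2.3 $\kappa$-Threshold Pareto Optimization ($\kappa$-TPO)

#### 2.3.1 Description of $\kappa$-TPO

A single budget needs only one price level, which is located by the one-pass estimate of Kuhnle [2021].

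> **Algorithm 4:** $\kappa$-TPO$(f,\kappa,\epsilon)$
>
> 1. Perform Steps 1 and 2 of TPO with $P=\kappa+1$. If $\kappa<\kappa_0$, return $\mathcal S$.
> 2. If $\kappa>n/2$, call PDG$(\kappa)$ and return $\mathcal S$.
> 3. Starting from $K=\emptyset$, visit each $u$ once and add it if $\Delta f(K,u)\ge f(K)/\kappa$. Then set $\tau\gets2f(K)/\kappa$.
> 4. Obtain $A$ by a scan of $\emptyset$ at threshold $4\tau$. If $A=\emptyset$, set $A\gets A_{\rm gr}$.
> 5. Call RTS$(A,\tau,\min\{n,\lceil C/\epsilon\rceil\})$ and return $\mathcal S$.

#### 2.3.2 Analysis of $\kappa$-TPO for SM

**Theorem 3.** *For $1\le\kappa\le n$ and $0<\epsilon\le1/2$, $\kappa$-TPO makes $O(n\ln(1/\epsilon))$ queries. Its expected ratio is at least $\rho(\kappa/n)-\epsilon$ if $\kappa\le n/2$, and at least $\rho(\kappa/n)-\min\{6/\sqrt n,\,1/10\}$ otherwise.*

*Proof.* Steps 1–4 cost $O(n)$ queries, and Theorem 1 bounds Step 5. Runs ending in Step 1 are covered by the proof of Theorem 2. Runs ending in Step 2 are covered by Lemma 6, since then $n\ge\kappa_0^2>3600$.

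After Step 3, every gain at $K$ is at most $f(K)/\kappa$, so $\mathrm{OPT}_\kappa\le2f(K)$. We also have $\mathrm{OPT}_\kappa\ge f(K)/2$. This is clear if $|K|\le\kappa$. Otherwise the last $\kappa$ insertions multiply the value by at least $(1+1/\kappa)^\kappa\ge2$. By submodularity, those $\kappa$ elements alone have value at least $f(K)/2$.

Thus $\tau/4\le\mathrm{OPT}_\kappa/\kappa\le\tau$. Step 4 makes all gains at $A$ at most $4\tau$, and one of the two cases of Lemma 5 applies. The expected gap is at most $e^{-\phi(n)+\epsilon}\,\mathrm{OPT}_\kappa\le(e^{-\phi(n)}+\epsilon)\,\mathrm{OPT}_\kappa$. ∎

## 3 Conclusions

A pool that beats $1-1/e$ in expectation at every budget below $P$ can be built with $O(n\ln P)$ queries. Its ratio matches that of measured continuous greedy for $\kappa\le n/2$, and it is asymptotically optimal for larger $\kappa$. Random multipliers provide both the better ratio and the efficiency of lazy evaluation. It would be interesting to obtain the same guarantee with small constants, or for weakly submodular objectives.

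## References

- H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.
- G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. *SODA*, 2011.
- S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
- N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 2015.
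- V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. *IJCAI*, 2021. arXiv:1908.01230.
- M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. *IPCO*, 2025. arXiv:2411.05553.
- T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *PPSN*, 2014.
- Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
- D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021.
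- W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- D.-X. Liu and C. Qian. Biased Pareto optimization for subset selection with dynamic cost constraints. arXiv:2406.12383, 2024.
- M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- B. Qi. On maximizing sums of non-monotone submodular and linear functions. *ISAAC*, 2022.
- L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.
- Y. Zhu, S. Basu, and A. Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. arXiv:2405.05942, 2024.

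## 4 Appendix: Algorithms and Theoretical Results

### 4.1 Lemmas Used for the Proof of Theorem 1

Throughout this section, a sweep is run without the cutoff. Its *history* is the list of test outcomes so far, each accepted or rejected. The history does not record which tests made queries.

The *ratio* of a test of $u$ is $\Delta f(S,u)/\lambda$, and it is determined by the preceding history. While $u\notin S$, let $M_u$ be the maximum of $1$ and the ratios of all tests of $u$ so far. Once $u$ is accepted, let $M_u=0$.

**Lemma 7.** *(i) Given the history, the variables $Y_u/M_u$ for $u\notin S$ are independent, and each has the original law of $Y_u$. (ii) Conditionally on $\mathcal G$, each $M_o$ with $o\in O\setminus A$ is a martingale along the sequence of tests, starting at $1$.*

*Proof.* The event that a given history occurs is an intersection of conditions on individual multipliers. For $u\notin S$, the condition is $Y_u>M_u$. Since $\Pr(Y_u>yM_u\mid Y_u>M_u)=1/y$ for $y\ge1$, part (i) follows.

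The same reasoning applies to the elements of $O\setminus A$ after all other multipliers are fixed. A test of $o$ with ratio $x\le M_o$ changes nothing. A test with $x>M_o$ changes $M_o$ to $x$ with probability $M_o/x$, and to $0$ otherwise. This proves (ii). ∎

**Proof of Lemma 1.** At most $n$ queries are the first query of an element. Consider two consecutive queries of $u$, in passes $r_1<r_2$. The first stores $b_u\le M_u\tau e^{-r_1/q}$. The second is made only if $b_u\ge Y_u\tau e^{-r_2/q}$. Hence after pass $r_1$,

$$\ln(Y_u/M_u)\le(r_2-r_1)/q .$$

This remains true until pass $r_2$, because $M_u$ does not decrease while $u\notin S$.

Choose $j$ with $2^j\le r_2-r_1<2^{j+1}$, and choose a multiple $r$ of $2^j$ in $[r_1,r_2)$. Charge the second query to $(u,j,r)$. The intervals $[r_1,r_2)$ of one element are disjoint, so no triple is charged twice.

The number of queries is therefore at most $n+\sum_{j,r}N_{j,r}$. Here $N_{j,r}$ counts the elements that, after pass $r$, lie outside $S$ and satisfy $\ln(Y_u/M_u)<2^{j+1}/q$. The index $j$ satisfies $0\le j\le\log_2(7q)$. Each $j$ has at most $14q/2^j$ values of $r$, so there are at most $28q$ pairs.

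Put $\mu_j=2^{j+1}n/q$. By Lemma 7(i), given the history through pass $r$, the count $N_{j,r}$ is binomial with mean at most $\mu_j$. Thus $\mathbb E[e^{N_{j,r}}]\le e^{2\mu_j}$, and Markov's inequality gives

$$\Pr\big(N_{j,r}>2\mu_j+\ln(28q^2)\big)\le\frac1{28q^2}.$$

With probability at least $1-1/q$, none of these events occurs. In that case

$$\sum_{j,r}N_{j,r}\le56n(1+\log_2(7q))+28q\ln(28q^2),$$

so the sweep is not cut off. ∎

**Proof of Lemma 2.** All processes below are frozen when $|S|=\kappa$. This is a bounded stopping time, so the martingale property is preserved. Let $Z=\sum_{o\in O\setminus A}(M_o-1)$, and let $\zeta$ be the final value of $Z/\kappa$.

*Step 1: the gap in units of the price.* Define

$$m(t)=\frac{\mathrm{OPT}_\kappa-f(S)}{\lambda(\max\{t,t_0\})}\ge0 .$$

This quantity starts at $\kappa$ and ends at $\kappa e^\omega d$. Accepting $u$ lowers it by at least $Y_u$. Between passes, it is constant before time $t_0$ and satisfies $m'=m$ afterwards. Therefore

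$$\kappa e^\omega d\le\kappa+\int_{t_0}^{t_0+\omega}m(t)\,dt-\sum_{u\in B}Y_u. \tag{1}$$

Take $t\in(t_0,t_1)$ strictly between two passes. Each $o\in O\setminus S$ was rejected in the last pass. By submodularity, $\Delta f(S,o)\le e^{1/q}M_o\lambda(t)$. Also $\mathrm{OPT}_\kappa-f(S)\le\sum_{o\in O\setminus S}\Delta f(S,o)$. Hence

$$(1-1/q)\,m(t)\le e^{-1/q}m(t)\le\kappa+Z(t).$$

Since $m(t)\le\kappa e^{t-t_0}$, integration gives

$$\int_{t_0}^{t_0+\omega}m(t)\,dt\le\kappa\omega+\int_{t_0}^{t_0+\omega}Z(t)\,dt+\frac{\kappa e^7}q. \tag{2}$$

*Step 2: the random stopping time.* Let $z_r$ be the change of $Z$ during pass $r$, and put $\omega_r=(r/q-t_0)_+$. With $s=\omega-\theta$,

$$\int_{t_0}^{t_0+\omega}Z(t)\,dt=\sum_rz_r(\omega-\omega_r)=\kappa s\zeta+J,\qquad\text{where } J=\sum_rz_r(\theta-\omega_r).$$

The coefficients in $J$ are deterministic, so $\mathbb E[J\mid\mathcal G]=0$ by Lemma 7(ii).

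Now $e^\omega d=e^s+\xi$ and $s\zeta\le s^2/4+\zeta^2$. With $\psi(s)=e^s-1-s-s^2/4$, inequalities (1) and (2) yield

$$\xi\le\theta-\psi(s)+\zeta^2+\frac J\kappa+\frac{e^7}q-\frac1\kappa\sum_{u\in B}Y_u .$$

We claim that $\psi(s)\ge p(k-|B|)/\kappa$. The function $(e^s-1-s)/s^2=\int_0^1(1-x)e^{sx}\,dx$ is increasing, and it exceeds $1/4$ at $s=-2$. Since $s\ge-\theta>-2$, we have $\psi(s)\ge0$. This settles the case $|B|=k$.

If $|B|<k$, then $t_1=7$ and $s=7-t_0-\theta>2$. In that case $\psi(s)\ge s^2/4+s^3/6>2\ge p$, and the claim holds again. It follows that

$$\xi\le\theta-\frac{pk}\kappa+\frac1\kappa\sum_{u\in B}(p-Y_u)+\zeta^2+\frac J\kappa+\frac{e^7}q. \tag{3}$$

*Step 3: the quadratic term.* Every gain is at most $4\tau$ and every price is at least $e^{-7}\tau$. So $0\le M_o\le\Lambda$. The final value of $M_o$ has conditional mean $1$. It equals $0$ if $o\in B$ and is at least $1$ otherwise. Thus

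$$\mathbb E[(M_o-1)^2\mid\mathcal G]\le\Lambda\,\mathbb E\big[\,|M_o-1|\ \big|\ \mathcal G\big]=2\Lambda\Pr(o\in B\mid\mathcal G).$$

No two of these martingales change at the same test, so they are orthogonal. With $\alpha=2\Lambda/\kappa$, we obtain

$$\mathbb E[\zeta^2\mid\mathcal G]\le\frac\alpha\kappa\,\mathbb E\big[\,|B\cap O|\ \big|\ \mathcal G\big]. \tag{4}$$

*Step 4: summing over elements.* For $y\ge1$, let $\beta(y)=\mathbb E[(y-Y_u)_+]=y-1-\ln y$. Take conditional expectations in (3) and apply (4). Each $u\notin A\cup O$ contributes at most $(p-Y_u)_+/\kappa$. Each $o\in O\setminus A$ contributes

$$\frac1\kappa\,\mathbb E[(p+\alpha-Y_o)\mathbf 1_{o\in B}\mid\mathcal G]\le\frac{\beta(p+\alpha)}\kappa .$$

There are $N$ elements in total, and at most $\kappa$ are of the second kind. Therefore

$$\mathbb E[\xi\mid\mathcal G]\le\theta-\frac{pk-N\beta(p)}\kappa-\frac\Gamma\kappa+\big(\beta(p+\alpha)-\beta(p)\big)+\frac{e^7}q .$$

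Since $p(N-k)=N$, we have $pk-N\beta(p)=N\ln p=\kappa\phi(N)$. Since $\beta'(y)\le y-1$ and $p-1\le2\kappa/n$,

$$\beta(p+\alpha)-\beta(p)\le\alpha(p-1+\alpha)\le\frac{4\Lambda}n+\frac{4\Lambda^2}{\kappa^2}.$$

Finally, $q\le n$ and $e^7+4\Lambda\le4\Lambda^2$. Substituting the definition of $\theta$ gives $\mathbb E[\xi\mid\mathcal G]\le\eta-\Gamma/\kappa$. ∎

**Proof of Lemma 3.** Let $w=p-1=k/(n-\kappa)\le1$. The variable $(p-Y_u)_+$ lies in $[0,w]$. It is $0$ with probability $1/p\ge1/2$, and it is at least $w/2$ with probability $w/(2+w)\ge w/3$. Its variance is half the expected squared difference of two independent copies, so it is at least $w^3/24$.

The sum $\Gamma$ has at least $n-\kappa-|A|\ge(n-\kappa)/2$ independent terms. Since $k\ge48$, its variance $\nu^2$ satisfies $\nu^2\ge kw^2/48\ge w^2$. Each term is centered and bounded by $w$ in absolute value, so

$$\mathbb E[\Gamma^4]\le3\nu^4+w^2\nu^2\le4\nu^4 .$$

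Hölder's inequality gives $\nu^2\le\mathbb E[|\Gamma|]^{2/3}\,\mathbb E[\Gamma^4]^{1/3}$, and hence $\mathbb E[|\Gamma|]\ge\nu/2$. Using $w\ge k/n$ and $k\ge\kappa/2$,

$$\mathbb E[\Gamma_+]=\tfrac12\,\mathbb E[|\Gamma|]\ge\frac{w\sqrt k}{28}\ge\frac{\kappa^{3/2}}{80n}=2\eta\kappa. \qquad∎$$

**Proof of Lemma 4.** Let $\pi=\Pr(h\ge0)$. Select the first negative copy, or $h_R$ if none is negative. The selected value is at least the minimum. Its expectation is

$$\pi^{R-1}\,\mathbb E[h_+]-\sum_{j=1}^R\pi^{j-1}\,\mathbb E[h_-]\le\pi^{R-1}\big(\mathbb E[h_+]-R\,\mathbb E[h_-]\big)\le0. \qquad∎$$

### 4.2 Lemmas Used for the Proof of Theorem 2

**Proof of Lemma 5.** Let $a=|A|$ and $x=f(A)/\mathrm{OPT}_\kappa$. In case (a), $a=4C\le\kappa/2$. In case (b), each insertion gains at least $4\,\mathrm{OPT}_\kappa/\kappa$. So there are fewer than $\kappa$ insertions, and $4/\kappa\le4a/\kappa\le x\le1$. Thus $a\le\kappa/2$ in both cases.

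If $x\ge3/4$, then $A$ itself suffices, because $e^{-\phi(n)}\ge1/4$. Otherwise $H=(1-x)\,\mathrm{OPT}_\kappa$ lies in $[\kappa\tau/16,\ \kappa\tau]$, and Theorem 1 applies with $q=\min\{n,q'\}$.

For $n-\kappa\le y\le n$ we have $\kappa\phi'(y)\le1+\ln\frac n{n-\kappa}\le1+2\kappa/n$. Hence $\phi(n-a)\ge\phi(n)-a/\kappa-2a/n$. Also $1/q\le1/n+1/q'$ and $\sqrt\kappa/160\ge9C$. Theorem 1 therefore gives

$$\mathbb E[\mathrm{gap}_\kappa]\le\exp\big(-\phi(n)+C/q'+F\big)\,\mathrm{OPT}_\kappa,$$

where

$$F=\ln(1-x)+\frac a\kappa+\frac{2a-8C}n+\frac C{\kappa^2}.$$

It remains to show that $F\le-\delta$.

In case (a), the greedy bound gives $\ln(1-x)\le a\ln(1-1/\kappa)\le-a/\kappa-a/(2\kappa^2)$. With $a=4C$, this yields $F\le-C/\kappa^2$.

In case (b), we have $a/\kappa+2a/n\le2a/\kappa\le x/2$ and $C/\kappa^2\le1/\kappa\le x/4$. Since $\ln(1-x)\le-x$, this yields $F\le-x/4$. ∎

**Proof of Lemma 6.** Scale $f$ so that $f(U)=1$. Then $\mathrm{OPT}_\kappa\ge c\ge1/2$. Fix an optimal set $O$ with $|O|=\kappa$, and put

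$$\sigma=\frac{\sqrt{1-c}}{\sqrt c+\sqrt{1-c}}\le\frac12,\qquad\bar\sigma=1-\sigma .$$

Then $\rho(c)=1-\sigma^2$ and $c=\bar\sigma^2/(\sigma^2+\bar\sigma^2)$. The second identity is equivalent to $c=\bar\sigma^2+2\sigma\bar\sigma c$. Differentiating in $\sigma$ gives $d\rho/dc=(\sigma^2+\bar\sigma^2)^2/\bar\sigma$. This is at most $1$ because $\sigma^2+\bar\sigma^2\le\bar\sigma$, which proves the Lipschitz claim.

*One step of PDG.* Consider the potential

$$\Phi=\sigma^2f(X)+\bar\sigma^2f(X')+2\sigma\bar\sigma f\big((O\cup X)\cap X'\big).$$

Initially $\Phi\ge(1-\sigma^2)\,\mathrm{OPT}_\kappa$. At the end $X=X'$, so $\Phi=f(X)$.

Condition on the past and on $u_t$. By submodularity, the gain of $u_t$ at any set between $X$ and $X'\setminus\{u_t\}$ lies in $[\lambda_t-b,\ \lambda_t+a]$. In particular, $a+b\ge0$. The third set in $\Phi$ changes only if an element outside $O$ is accepted or an element of $O$ is rejected. Expanding the two cases shows that the expected change of $\Phi$ is at least

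$$\lambda_t\big(\pi-\bar\sigma^2-2\sigma\bar\sigma\,\mathbf 1_{u_t\in O}\big)+D,$$

where

$$D=\pi\sigma^2a+(1-\pi)\bar\sigma^2b-2\sigma\bar\sigma\cdot\begin{cases}\pi b,&u_t\notin O,\\(1-\pi)a,&u_t\in O.\end{cases}$$

We have $D\ge0$ in every case:

- If $a,b>0$, then $D=(\sigma a-\bar\sigma b)^2/(a+b)$.
- If $b\le0$, then $a\ge0$ and $\pi=1$, so each term is nonnegative.
- If $b>0\ge a$, then $\pi=0$, so each term is nonnegative.

Let $Q_t=|X|-ct$ after step $t$, so that $Q_t-Q_{t-1}$ has conditional mean $\pi-c$. Summing over the steps and using $c=\bar\sigma^2+2\sigma\bar\sigma c$, we get

$$\mathbb E[f(X)]\ge\rho(c)\,\mathrm{OPT}_\kappa+\mathbb E\Big[\sum_t\lambda_t(Q_t-Q_{t-1})\Big]-2\sigma\bar\sigma\,\mathbb E\Big[\sum_t\lambda_t(\mathbf 1_{u_t\in O}-c)\Big]. \tag{5}$$

*The first sum in (5).* Let $\Psi(y)=\frac1\kappa\int_0^y\min\{1,z_+/\sqrt n\}\,dz$, so that $\lambda_t=\Psi'(Q_{t-1})$. The derivative $\Psi'$ is $1/(\kappa\sqrt n)$-Lipschitz, and $|Q_t-Q_{t-1}|\le1$. Also $\Psi(y)\ge(y_+-\sqrt n/2)/\kappa$. Hence

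$$\sum_t\lambda_t(Q_t-Q_{t-1})\ge\Psi(Q_n)-\frac{\sqrt n}{2\kappa}\ge\frac{(Q_n)_+-\sqrt n}\kappa .$$

*The second sum in (5).* The price $\lambda_t\in[0,1/\kappa]$ is determined before $u_t$ is revealed. Given the past, the probability that $u_t\in O$ is the fraction $c_t$ of undecided elements that lie in $O$. The undecided elements form a uniformly random set of size $r=n-t+1$. So $c_t$ has mean $c$ and variance at most $1/(4r)$. The expectation of the second sum is therefore at most

$$\frac1\kappa\sum_{r=1}^n\frac1{2\sqrt r}\le\frac{\sqrt n}\kappa .$$

*Conclusion.* We have $Q_n=|X|-\kappa$, so Step 3 of PDG loses at most $(Q_n)_+/\kappa$ in conditional expectation. Since $2\sigma\bar\sigma\le1/2$, the offered set has expected value at least

$$\rho(c)\,\mathrm{OPT}_\kappa-\frac{3\sqrt n}{2\kappa}\ge\Big(\rho(c)-\frac6{\sqrt n}\Big)\mathrm{OPT}_\kappa. \qquad∎$$
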